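# The widest inhibition window of the ABSURDIST algorithm on isomorphous concept systems

Claude

*Autonomous unpublished manuscript*

The ABSURDIST algorithm [5, 2] matches two systems of $n$ concepts by iterating on a matrix of correspondences. Compatible correspondences excite each other with weight $\beta$, and competing ones inhibit each other with weight $\chi$. The report [1] found the threshold that $\chi/\beta$ must exceed for a given permutation matrix to be a local convergence point. Its Example 3 shows that, for some systems with two interchangeable concepts, no ratio separates the correct permutations from the incorrect ones.

That example describes the worst case, and here we ask about the best case. Take two isomorphous systems, with constant parameters and no external similarity. Their *inhibition window* is the set of ratios $\chi/\beta$ for which the permutation matrices that are local convergence points are precisely the exact matches. Three questions arise:

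- The threshold of an exact match is of order $n$. If we are free to design the systems, can the width of the window be of order $n$ too?
- Does it help to use weighted relations, directed relations, or many relation types?
- How many other permutations become convergence points just beyond the largest possible width?

Let $W(n,M)$ be the supremum of the width over systems with $n$ concepts and $M$ relation types, leaving out the trivial systems in which every permutation is an exact match. Relations are compared by the mean absolute difference of their weights. We prove that

$$W(n,M)=\left(\frac12+o(1)\right)\frac{n}{\log^* n-\log^* M}\tag{1}$$

as the denominator tends to infinity. Here $\log^* y$ is the number of times the natural logarithm must be applied to $y$ to reach a value of at most 1.

For ordinary graphs, then, the widest window has width asymptotic to $n/(2\log^* n)$. Weights and directions do not change (1). Just beyond this width, every system has $(n!)^{1-o(1)}$ permutation matrices among its convergence points.

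The stability of hypercube corners has long been used to choose parameters for assignment networks [11]. For linear costs, Matsuda [8] designed networks whose stable corners are exactly the optimal solutions. In graph matching there are results on the global optimum of relaxations [7], and on graphs in which every wrong permutation misaligns many edges [4]. None of these bounds the window, and we know of no earlier result on its width beyond the example in [1]. We borrow iterated refinement from Szemerédi's regularity lemma [10]. The use of exponentially growing partitions with random signs comes from the lower bounds for that lemma by Gowers [6] and by Fox and Lovász [3].

In Section 1, we define the window and express the thresholds through inner products.

In Section 2, we prove the upper bound in (1).

In Section 3, we construct systems that attain it asymptotically.

## 1 Thresholds of permutation matrices

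**Assumptions.** We use the following setting throughout.

- A system $A$ has concepts $1,\dots,n$ and weights $w_i(q,r)\in[0,1]$, for $q\ne r$ and $1\le i\le M$. The bundle $\vec a_{qr}\in[0,1]^{2M}$ lists the weights $w_i(q,r)$, followed by the weights $w_i(r,q)$.
- The edge similarity is $S(\vec a,\vec b)=1-\|\vec a-\vec b\|_1/(2M)$. For ordinary graphs it is 1 on two edges or two non-edges and 0 otherwise, as in [1].
- The second system is a copy of $A$, numbered so that the identity is an exact match. There is no external similarity.
- The parameters $\beta>0$ and $\chi\ge0$ are constant, and the correspondence matrix $C$ lies in the cube $Q=[0,1]^{n\times n}$.

The net input is

$$N(q,x)=\frac{\beta}{n-1}\sum_{r\ne q}\sum_{y\ne x}S(\vec a_{qr},\vec a_{xy})C(r,y)-\frac{\chi}{2(n-1)}\Big(\sum_{r\ne q}C(r,x)+\sum_{y\ne x}C(q,y)\Big).$$

It is the gradient of the energy $K(C)=\frac12\sum_{q,x}C(q,x)N(q,x)$. One step adds $LN(1-C)$ to each entry with $N\ge0$, and $LNC$ to each entry with $N<0$.

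We take the learning rate $L>0$ small enough that the iterates stay in $Q$ and that $K$ strictly increases at every step that changes $C$ [1, Section 1 and Proposition 1]. A matrix is a *local convergence point* if every iteration started close enough to it in $Q$ converges to it.

**The window.** For a permutation $P$ with matrix $C_P$, put

$$\Theta_P(q,x)=\sum_{r:\ r\ne q,\ P(r)\ne x}S(\vec a_{qr},\vec a_{x,P(r)}),\qquad F(P)=\max_{q,x:\ x\ne P(q)}\Theta_P(q,x).$$

Call $P$ *supported* if $\Theta_P(q,P(q))>0$ for every $q$. Apart from the borderline cases, the following criterion is in [1, Section 3.4].

**Proposition 1.** *The matrix $C_P$ is a local convergence point if and only if $P$ is supported and $\chi/\beta>F(P)$.*

*Proof.* At $C_P$, the quantity $(n-1)N(q,x)$ equals $\beta\Theta_P(q,x)$ if $x=P(q)$, and $\beta\Theta_P(q,x)-\chi$ otherwise. So the two conditions say that the net input is positive on the ones of $C_P$ and negative on its zeros. This implies local convergence [1, Proposition 2].

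If some net input is zero or has the other sign, move that entry alone slightly into the cube. Since $K$ is affine in each entry, the new matrix has energy at least $K(C_P)$. The iteration from it either never moves or raises the energy above $K(C_P)$. In neither case does it converge to $C_P$. $\square$

Call $P$ *exact* if $\vec a_{P(q),P(r)}=\vec a_{qr}$ for all $q\ne r$, and *wrong* otherwise. Exact permutations are supported and share one threshold, $F_*=F(\mathrm{id})$. The window is therefore

$$F_*<\chi/\beta\le\min\{F(P):\ P\text{ is wrong and supported}\}.$$

We write $W(A)$ for its width, which is 0 if the window is empty.

**Proposition 2.** *If $n\ge4$ and $A$ has a wrong permutation, then it has a wrong supported one. Hence $W(A)\le n-2-F_*$.*

*Proof.* Call two bundles complementary if their similarity is 0. This means that they are 0/1 vectors differing in every coordinate. A transposition $(p\,q)$ can fail to be supported only at $p$ or $q$. In that case $\vec a_{pq},\vec a_{qp}$ are complementary, and so are $\vec a_{pr},\vec a_{qr}$ for every other $r$.

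Suppose that no wrong transposition is supported. The exact permutations form a group, so some $(p\,q)$ is wrong. For a third concept $x$, one of $(p\,x)$ and $(q\,x)$ is also wrong, say $(q\,x)$.

Then $\vec a_{px}$ and $\vec a_{xq}$ are both complementary to $\vec a_{qx}$, so they are equal. Reversing directions gives $\vec a_{xp}=\vec a_{qx}\ne\vec a_{px}$, so $(p\,x)$ is wrong too. For a fourth concept $r$, the bundles $\vec a_{pr},\vec a_{qr},\vec a_{xr}$ are now pairwise complementary, which is impossible.

The last claim holds because $F(P)\le n-2$ for every $P$. $\square$

**Views.** Let $H$ be the $L^2$ space of $\{1,\dots,2M\}\times[0,1]$ with the uniform probability measure. Define $\phi(\vec a)\in H$ by $\phi(\vec a)(i,\tau)=1$ if $\tau<a_i$, and $-1$ otherwise. Then

$$\langle\phi(\vec a),\phi(\vec b)\rangle=2S(\vec a,\vec b)-1.$$

The *view* from concept $q$ is the function $f_q$ with $f_q(r)=\phi(\vec a_{qr})$ and $f_q(q)=0$. For $H$-valued functions on the concepts, put

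$$\langle f,g\rangle_P=\frac1n\sum_r\langle f(r),g(P(r))\rangle,\qquad \langle f,g\rangle=\langle f,g\rangle_{\mathrm{id}}.$$

With $\gamma(P)=\max_{x\ne P(q)}\langle f_q,f_x\rangle_P$, we obtain

$$F(P)=\frac{n-2}{2}+\frac n2\gamma(P),\qquad \Theta_P(q,P(q))=\frac{n-1}2+\frac n2\langle f_q,f_{P(q)}\rangle_P.\tag{2}$$

Write $\gamma=\gamma(\mathrm{id})$. Since $0\le\|\sum_qf_q\|^2\le(n-1)+n(n-1)\gamma$, we have $\gamma\ge-1/n$, and so $F_*\ge(n-3)/2$.

**Example 1.** The window can be nonempty. In the Paley graph on a prime number $n\equiv1\pmod 4$ of vertices, $\sum_xf_x=0$ and $\gamma=-1/n$. If $\gamma(P)\le-1/n$, then

$$\langle f_q,f_{P(q)}\rangle_P=-\sum_{x\ne P(q)}\langle f_q,f_x\rangle_P\ge\frac{n-1}{n}$$

for every $q$, so $P$ is exact by (2). Thresholds of graphs are integers, so $W(A)\ge1$.

**Conventions.** From now on,

$$\ell=\log^*n-\log^*M,\qquad \eta=\ell^{-4}.$$

We assume that $\ell$ is sufficiently large. All $o(1)$ terms refer to $\ell\to\infty$ and are uniform in $n$, $M$ and $A$. Note that $\ell\le\log^*n$ and $M\le\ln n$. The letters $c,c'$ denote positive absolute constants.

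We use the Azuma–Hoeffding inequality [9]: a martingale with increments bounded in absolute value by $b_1,b_2,\dots$ ends more than $z$ away from its initial value with probability at most $2\exp(-z^2/(2\sum b_i^2))$. In particular, this bounds the deviation from the mean of a function of independent variables, when the $i$-th variable can change it by at most $b_i$.

## 2 An upper bound for all concept systems

A random shuffle within the cells of a partition affects the inner products of views much as averaging over the cells does. We first show that few views keep a large norm after averaging.

### 2.1 Exposed concepts

Given a partition of the concepts, let $\Pi$ be the orthogonal projection that averages a function over each cell. The partition *exposes* $q$ if $\|\Pi f_q\|^2>\gamma+\eta$.

**Proposition 3.** *A partition with $k$ cells exposes at most $\exp(cMk/\eta^2)$ concepts.*

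*Proof.* Each value of $\Pi f_q$ is a function $u(i,\tau)\in[-1,1]$ that is nonincreasing in $\tau$. Put $s=\lceil6/\eta\rceil$. Let the *type* of $u$ be the list of integers $\lfloor s\,u(i,l/s)\rfloor$, for $1\le i\le2M$ and $0\le l\le s$. There are at most $(2s+1)^{2M(s+1)}$ types.

Suppose that $u$ and $v$ have the same type. On each grid interval, $|u-v|$ is at most $1/s$ plus the drop of $u$ across that interval. So the mean of $|u-v|$ is at most $3/s$, and $\|u-v\|^2\le6/s\le\eta$.

Now take $m$ exposed concepts whose averaged views agree in type on every cell. Any two of them satisfy $\|\Pi f_q-\Pi f_x\|^2\le\eta$, and hence $\langle\Pi f_q,\Pi f_x\rangle>\gamma+\eta/2$. As $\langle f_q,f_x\rangle\le\gamma$, the residuals $f_q-\Pi f_q$ have pairwise inner products below $-\eta/2$.

Expanding the squared norm of their sum, as in the Plotkin bound for codes, gives $0\le m-m(m-1)\eta/2$. Thus $m\le1+2/\eta$. Multiplying by the number of ways to assign types to the $k$ cells proves the claim. $\square$

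### 2.2 Shuffling at many scales

Refining a partition to describe the exposed views may expose new concepts, so we do not look for a single good partition. We use a long sequence of partitions and shuffle an equal share of the concepts according to each.

**Proposition 4.** *Every system has at least $(n!)^{1-o(1)}$ supported permutations $P$, each with at most $\ln^2n$ fixed points, such that*

$$F(P)\le F_*+\left(\tfrac12+o(1)\right)n/\ell.\tag{3}$$

*If the system has a wrong permutation, then $W(A)\le(\frac12+o(1))\,n/\ell$.*

*Proof.* **Step 1: the partitions.** Put $J=\lfloor(\ell-\log^*\ell-3)/2\rfloor$. We build partitions $\mathcal U_1,\dots,\mathcal U_{J+1}$, each refining the previous one. Let $\mathcal U_j$ have $k_j$ cells and projection $\Pi_j$.

In $\mathcal U_1$, concept 1 is a cell by itself, and the other concepts $q$ are split according to whether $w_1(q,1)\ge1/2$. Every permutation preserving these cells is supported. Indeed, for $q\ne1$ the positive number $S(\vec a_{q1},\vec a_{P(q),1})$ is a term of both $\Theta_P(q,P(q))$ and $\Theta_P(1,1)$.

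Divide $[0,1]^{2M}$ into $\lceil4/\eta^2\rceil^{2M}$ equal subcubes. To obtain $\mathcal U_{j+1}$, refine $\mathcal U_j$ as follows for every $q$ that it exposes: make $q$ a cell by itself, and split the other concepts $r$ according to the subcube containing $\vec a_{qr}$. Bundles in one subcube satisfy $\|\phi(\vec a)-\phi(\vec b)\|^2=4(1-S(\vec a,\vec b))\le\eta^2$. Therefore

$$\|f_q-\Pi_if_q\|\le\eta\quad\text{if }\mathcal U_j\text{ exposes }q\text{ and }i>j.\tag{4}$$

By Proposition 3, $k_{j+1}\le\exp\exp(Dk_j)$, where $D=c'M/\eta^2$. The numbers $y_j=2Dk_j$ thus satisfy $y_{j+1}\le\exp\exp y_j$. Also $y_1\le6D\le\exp(\max\{M,\ell\})$. Hence

$$\log^*y_{J+1}\le2J+1+\log^*M+\log^*\ell\le\log^*n-2,$$

and so $k_{J+1}<\ln n$.

Let $T$ consist of concept 1 and all concepts exposed by any of $\mathcal U_1,\dots,\mathcal U_J$. Each of these is a cell of $\mathcal U_{J+1}$, so $|T|<\ln n$.

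**Step 2: the blocks.** Give each concept outside $T$ a label in $\{1,\dots,J\}$. For $U\in\mathcal U_j$, the *block* $U^{(j)}$ is the set of concepts in $U\setminus T$ with label $j$. We can choose the labels so that, for all $j$, $U\in\mathcal U_j$ and $q$,

$$\Big\|\sum_{r\in U^{(j)}}f_q(r)-\frac1J\sum_{r\in U}f_q(r)\Big\|\le n^{2/3},\qquad\Big||U^{(j)}|-\frac{|U|}J\Big|\le n^{2/3}.\tag{5}$$

To see this, take independent uniform labels. Each left side has mean at most $\sqrt n+\ln n$, and one label changes it by at most 1. So each of the at most $(n+1)J\ln n$ conditions fails with probability at most $2\exp(-cn^{1/3})$. Fix labels satisfying (5).

**Step 3: the permutation.** Let $P$ fix $T$ pointwise and permute the blocks independently and uniformly, each within itself. It preserves the cells of $\mathcal U_1$, so it is supported.

Put $\Psi(u,v,m)=\langle u,v\rangle/m$, with $\Psi(0,0,0)=0$. The contribution of a block to the mean of $n\langle f_q,f_x\rangle_P$ is

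$$\Psi\Big(\sum_{r\in U^{(j)}}f_q(r),\ \sum_{r\in U^{(j)}}f_x(r),\ |U^{(j)}|\Big).$$

The same expression with $U$ in place of $U^{(j)}$ is the contribution of $U$ to $n\langle\Pi_jf_q,\Pi_jf_x\rangle$.

The function $\Psi$ is homogeneous of degree 1. Its three partial gradients have norm at most 1 on the convex cone $\|u\|,\|v\|\le m$. By (5), the mean of $\langle f_q,f_x\rangle_P$ is therefore within $3Jn^{-1/3}\ln n<\eta/2$ of $\frac1J\sum_j\langle\Pi_jf_q,\Pi_jf_x\rangle$.

Exchanging two values of $P$ changes $\langle f_q,f_x\rangle_P$ by at most $4/n$. So the martingale that reveals $P(1),P(2),\dots$ has increments at most $4/n$, and a deviation of $\eta/2$ has probability at most $2\exp(-\eta^2n/128)$. With probability $1-o(1)$, then,

$$\langle f_q,f_x\rangle_P\le\frac1J\sum_{j=1}^J\langle\Pi_jf_q,\Pi_jf_x\rangle+\eta\quad\text{for all }q,x.\tag{6}$$

Counting the members of $T$ as blocks of size one, there are $b\le(J+1)\ln n$ nonempty blocks. The expected number of fixed points is $b$, so with probability $1-o(1)$ there are at most $\ln^2n$ of them. A multinomial coefficient with $b$ parts is at most $b^n$, so $P$ is uniform on at least $n!/b^n=(n!)^{1-o(1)}$ permutations.

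**Step 4: the threshold.** Let $P$ satisfy (6), and let $q\ne x$. There are three possibilities for the $j$-th term of the sum in (6).

- If $\mathcal U_j$ exposes neither concept, the term is at most $\gamma+\eta$ by the Cauchy–Schwarz inequality.
- If an earlier partition exposes one of them, say $q$, write the term as $\langle f_q,f_x\rangle-\langle f_q-\Pi_jf_q,f_x\rangle$. By (4) it is at most $\gamma+\eta$.
- Otherwise $j$ is the first index at which either concept is exposed. The term is then at most $\|\Pi_j(f_q+f_x)/2\|^2\le\|(f_q+f_x)/2\|^2\le(1+\gamma)/2$.

The third possibility occurs for at most one $j$.

If $q=x\notin T$, the first possibility applies for every $j$. If $q=x\in T$, then $x=P(q)$, and the pair does not enter $\gamma(P)$. Hence

$$\gamma(P)\le\gamma+\frac{1-\gamma}{2J}+2\eta.$$

Since $\gamma\ge-1/n$ and $2J=(1-o(1))\ell$, formula (2) gives (3).

**Step 5: the window.** Suppose that $\gamma\le1-3\eta$. For $q\notin T$, neither $q$ nor $P(q)$ is exposed by any of $\mathcal U_1,\dots,\mathcal U_J$. So (6) gives

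$$\langle f_q,f_{P(q)}\rangle_P\le\gamma+2\eta<1-1/n.$$

By (2), $P$ is wrong, and (3) bounds $W(A)$.

If instead $\gamma>1-3\eta$, then Proposition 2 and (2) give $W(A)\le3\eta n/2=o(n/\ell)$. $\square$

## 3 Concept systems with the widest window

The systems in this section have undirected, unweighted relations. We may therefore replace $\phi(\vec a_{qr})$ by the vector in $\{\pm1\}^M$ that records which relations are present, dividing the usual dot product by $M$. A scalar stands for a constant vector.

We will design the views from a few special concepts. They force a permutation with a low threshold to respect partitions with more and more cells, with only a small additive loss at each stage.

### 3.1 Probes and links

Put $d=\lfloor\ell^{1/3}\rfloor$. Let $\Omega$ be a set whose size is the largest multiple of $2^{d+1}$ not exceeding $n-\ln^3n$. Split it into equal halves $\Omega_0$ and $\Omega_1$. Until Section 3.3, permutations act on $\Omega$, and inner products are averages over $\Omega$.

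A *probe* is a function $\Omega\to\{\pm1\}^M$. A permutation $P$ is *$\varepsilon$-admissible* for a family of probes if the ordered pairs $(f,g)$ with $\langle f,g\rangle_P>\varepsilon$ form a matching. That is, no two such pairs share their first member or their second member. These exceptions correspond to the pairs $x=P(q)$ left out of $\gamma(P)$.

A *pattern* is a function with values in $\{\pm1\}^M$ on one half and value 0 on the other. Its *defect* under $P$ is

$$\delta(Y)=\tfrac12-|\langle Y,Y\rangle_P|.$$

For scalar patterns on the same half,

$$\delta(YY')\le\delta(Y)+\delta(Y').\tag{7}$$

Indeed, $\delta(Y)$ is the minimum over $s=\pm1$ of $|\Omega|^{-1}\sum_r(1-sY(r)Y(P(r)))$, where $r$ runs over that half. Now use $1-ab\le(1-a)+(1-b)$ for $a,b\in[-1,1]$.

The *link* between patterns $Z$ and $X$ on opposite halves is the set of four probes $\pm Z\pm X$. Their pairwise inner products are $0$ or $-1$.

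**Proposition 5.** *If $P$ is $\varepsilon$-admissible for the link between $Z$ and $X$, then $\delta(X)\le\delta(Z)+\varepsilon$. If $\langle Z,Z\rangle_P\ge0$, admissibility for the two probes $Z\pm X$ is enough.*

*Proof.* Let $s=1$ if $\langle Z,Z\rangle_P\ge0$, and $s=-1$ otherwise. Consider the $2\times2$ array $\langle Z+aX,\ s(Z+bX)\rangle_P$, indexed by $a,b=\pm1$. Its entries above $\varepsilon$ lie in distinct rows and columns, so one of its two diagonals contains none of them. Averaging over that diagonal cancels the cross terms and gives $|\langle Z,Z\rangle_P|\pm\langle X,X\rangle_P\le\varepsilon$ for one of the two signs. $\square$

### 3.2 Probes that force fixed points

**Proposition 6.** *There is a family of at most $\ln^3n$ probes, with pairwise inner products at most $2\eta$, that has the following property. For $0<\varepsilon\le1/\ell$, every $\varepsilon$-admissible permutation fixes at least a fraction*

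$$\frac{1-\ell\varepsilon}2-9\ell^{-1/3}$$

*of the points of $\Omega$.*

*Proof.* We build the family in stages, independently of $P$ and $\varepsilon$. At each stage we record what it implies for an $\varepsilon$-admissible $P$.

Divide $\Omega_0$ into $2^d$ equal parts indexed by $\{\pm1\}^d$. Let $u_1,\dots,u_d$ be the coordinate functions, extended by 0 to $\Omega_1$. Define $v_1,\dots,v_d$ on $\Omega_1$ in the same way, and let $e_0,e_1$ be the indicators of the halves. The indicators and the nonempty squarefree monomials in the $u_i$, or in the $v_i$, are mutually orthogonal patterns.

**Step 1: eight initial probes.** Take

$$h_{1,2}=-e_1\pm u_1,\qquad h_{3,4}=-e_0\pm v_1,\qquad -h_1,\quad -h_2,\qquad g_\pm=e_0\pm v_2.$$

Their pairwise inner products are $0$, $-1/2$ or $-1$. Each $h_i$ equals 1 on a set $V_i$ and $-1$ elsewhere, and $V_1,\dots,V_4$ divide $\Omega$ into quarters.

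Expanding the product shows that $\langle h_i,h_j\rangle_P$ is the fraction of $V_i$ that $P$ sends into $V_j$. For fixed $i$ these fractions sum to 1. Admissibility therefore gives a permutation $\sigma$ of $\{1,2,3,4\}$ with $\langle h_i,h_{\sigma(i)}\rangle_P\ge1-3\varepsilon$. Equivalently, the mean of $|h_i(r)-h_{\sigma(i)}(P(r))|$ is at most $3\varepsilon$.

If $i\in\{1,2\}$ and $\sigma(i)\in\{3,4\}$, then for both signs

$$\langle-h_i,g_\pm\rangle_P\ge\langle-h_{\sigma(i)},g_\pm\rangle-3\varepsilon=\tfrac12-3\varepsilon>\varepsilon,$$

contrary to admissibility. So $\sigma$ preserves $\{1,2\}$ and $\{3,4\}$.

All but a fraction $3\varepsilon$ of each quarter moves as $\sigma$ prescribes. Hence $\delta(e_0)\le3\varepsilon/2$ and $\delta(u_1),\delta(v_1)\le3\varepsilon$. Proposition 5, applied to $g_\pm$, gives $\delta(v_2)\le3\varepsilon$.

**Step 2: many patterns with small defect.** Link $v_1v_i$ with $u_i$ for $2\le i\le d$, and link $u_1u_i$ with $v_{i+1}$ for $2\le i<d$. By (7) and Proposition 5,

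$$\delta(u_i)\le\delta(v_i)+4\varepsilon,\qquad\delta(v_{i+1})\le\delta(u_i)+4\varepsilon.$$

So every $u_i$ has defect at most $8d\varepsilon$, and every squarefree monomial in the $u_i$ has defect at most $8d^2\varepsilon$.

Put $m_0=\max\{2^{d-1},M\}$. This exceeds any fixed power of $\ell$. Choose a list $\mathcal Z_0$ of $m_0$ patterns on $\Omega_0$ as follows.

- If $M\le2^{d-1}$, take distinct squarefree monomials of degree at least 3.
- Otherwise take the patterns $u_1u_2u_3\,\psi$, for $M$ vectors $\psi\in\{\pm1\}^M$ whose pairwise inner products are at most $\eta$ in absolute value. Random vectors have this property with positive probability, since $M^2e^{-\eta^2M/2}<1$.

In both cases the members of $\mathcal Z_0$ have defect at most $8d^2\varepsilon$ and are orthogonal to all patterns used before.

**Step 3: a tower of partitions.** In this proof let $J=\lceil\ell/2\rceil+2$, and put

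$$G(s)=\min\{\lceil\ln^2n\rceil,\lfloor e^{\sqrt s}\rfloor\}.$$

Define $k_j=G(m_{j-1})$ and $m_j=G(k_j)$ for $1\le j<J$, and let $k_J=|\Omega|/2$.

As long as the cap $\lceil\ln^2n\rceil$ is not reached, $G(s)^{1/3}\ge\exp(s^{1/3})$. Also $m_0^{1/3}\ge\ln M$. If the cap were not reached in $\ell+1$ steps, the cube root would be at least the $\ell$-fold exponential of $M$. That number has the same $\log^*$ as $n$, so it exceeds $\ln n$, a contradiction. Thus $m_{J-1}=\lceil\ln^2n\rceil$, and in the sequence

$$m_0\le k_1\le m_1\le\dots\le m_{J-1}\le k_J$$

the term following any term $s$ is at most $e^{\sqrt s}$.

For each *level* $j=1,\dots,J$, divide $\Omega_{j\bmod2}$ into $k_j$ cells of sizes as equal as possible. Each cell has at most $|\Omega|/k_j$ points, and the cells of level $J$ are single points. A random pattern of level $j$ assigns an independent fair sign to each cell.

Draw a list $\mathcal X_j$ of $m_{j-1}$ such patterns. For $j<J$, draw a further list $\mathcal Z_j$ of $m_j$ of them. All draws are independent. Link the members of $\mathcal Z_{j-1}$ one to one with those of $\mathcal X_j$. This completes the family, which has at most $8+8d+4J\lceil\ln^2n\rceil\le\ln^3n$ probes.

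**Step 4: the choice of signs.** With probability $1-o(1)$, both of the following hold.

- (a) Any two patterns used in the construction have inner product at most $\eta$ in absolute value.
- (b) For any two or four distinct cells of level $j$, consider the product of a pattern's signs on those cells. Its mean over each list of level $j$ is at most $\eta$ in absolute value.

For (a), only pairs involving a random pattern need checking. Condition on any other pattern. Its inner product with a random pattern of level $j$ is a sum of $k_j$ independent centered terms, each bounded by $1/k_j$. The failure probability is at most $2e^{-\eta^2k_j/2}$, and there are $O(J^2e^{2\sqrt{k_j}})$ pairs whose higher level is $j$.

For (b), each condition fails with probability at most $2e^{-\eta^2m_{j-1}/2}$. There are at most $2k_j^4\le2e^{4\sqrt{m_{j-1}}}$ conditions at level $j$.

Both union bounds, summed over $j$, tend to 0 because $m_0$ exceeds any fixed power of $\ell$. Fix signs satisfying (a) and (b).

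No pattern is shared by two links, or by a link and the eight initial probes. So (a) shows that distinct probes have inner product at most $2\eta$.

**Step 5: fixed points.** Let $\theta_j$ be the fraction of the points of $\Omega$ that lie in a cell of level $j$ and stay in that cell under $P$. For a pattern $Y$ of level $j$,

$$\langle Y,Y\rangle_P=\theta_j+\sum_{\{U,U'\}}p_{UU'}Y(U)Y(U').$$

The sum is over pairs of distinct cells, and $p_{UU'}$ is the fraction of $\Omega$ that moves from either cell to the other. These coefficients are at most $2/k_j$ each and sum to at most 1.

Square the last sum and average it over a list of level $j$. The diagonal terms contribute at most $2/k_j$. Every other term contains a product of signs on two or four distinct cells, so by (b) these terms contribute at most $\eta$ in total. The mean square is thus at most $4\ell^{-4}$. It follows that the mean defect over the list is within $2\ell^{-2}$ of $\frac12-\theta_j$.

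Averaging Proposition 5 over the links now gives

$$\theta_1\ge\tfrac12-8d^2\varepsilon-\varepsilon-2\ell^{-2},\qquad\theta_j\ge\theta_{j-1}-\varepsilon-4\ell^{-2}\quad(2\le j\le J).$$

Therefore

$$\theta_J\ge\tfrac12-J\varepsilon-8d^2\varepsilon-4J\ell^{-2}\ge\frac{1-\ell\varepsilon}2-9\ell^{-1/3}.$$

The cells of level $J$ are single points, so every point counted by $\theta_J$ is fixed. $\square$

### 3.3 Completing the system

**Proposition 7.** *There is a system with $n$ concepts and $M$ undirected, unweighted relation types in which every permutation $P\ne\mathrm{id}$ satisfies*

$$F(P)\ge F_*+\left(\tfrac12-o(1)\right)n/\ell.$$

*Proof.* Regard $\Omega$ as a subset of the concepts. Between $\ln^3n$ and $2\ln^3n$ concepts lie outside it. Among these, choose a different *probe concept* $q_f$ for each probe $f$ of Proposition 6.

Join $q_f$ to $r\in\Omega$ by relation $i$ exactly when $f(r)_i=1$. For every other unordered pair of concepts, toss an independent fair coin, and join the pair by all relations or by none.

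We need two properties, each of which holds with probability $1-o(1)$.

The first is $\gamma\le3\eta$. The views from two probe concepts have inner product at most $2\eta+O(\ln^3n/n)$. Suppose instead that $q$ is not a probe concept, and let $x\ne q$. The values $f_q(r)$ at the non-probe concepts $r\notin\{q,x\}$ are independent fair signs, independent of $f_x$. So $\langle f_q,f_x\rangle>\eta$ has probability at most $2e^{-c\eta^2n}$, and a union bound applies.

The second is that for every permutation $P$, with $R$ the set of concepts it moves,

$$\sum_{q,r\in R}\langle f_q(r),f_q(P(r))\rangle\ge-n^{7/4}.\tag{8}$$

Since $P(r)\ne r$, a term has mean zero unless $q$ or $r$ is a probe concept. So the sum has mean $O(n\ln^3n)$. Each coin occurs in at most four terms and changes the sum by at most 8. Thus (8) fails for a given $P$ with probability at most $2e^{-cn^{3/2}}=o(1/n!)$.

Fix a system with both properties, and put

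$$\varepsilon=(1-20\ell^{-1/3})/\ell.$$

Suppose that some $P\ne\mathrm{id}$ has $\gamma(P)\le\varepsilon-\eta$. Choose a permutation $P'$ of $\Omega$ that agrees with $P$ wherever $r$ and $P(r)$ both lie in $\Omega$. For any probes $f,g$, the numbers $\langle f,g\rangle_{P'}$ and $\langle f_{q_f},f_{q_g}\rangle_P$ differ by $O(\ln^3n/n)<\eta$.

So $\langle f,g\rangle_{P'}>\varepsilon$ is possible only if $q_g=P(q_f)$, and $P'$ is $\varepsilon$-admissible. By Proposition 6, it fixes at least $\ell^{-1/3}|\Omega|$ points. Hence $P$ fixes at least $\frac12\ell^{-1/3}n$ concepts.

For $q\in R$, each fixed concept contributes $1/n$ to $\langle f_q,f_q\rangle_P$. If $|R|\le n/4$, this gives $\langle f_q,f_q\rangle_P\ge1/2$ for every $q\in R$. If $|R|>n/4$, then (8) gives

$$\frac1{|R|}\sum_{q\in R}\langle f_q,f_q\rangle_P\ge\tfrac12\ell^{-1/3}-4n^{-1/4}>\varepsilon.$$

In either case some $q$ with $q\ne P(q)$ has $\langle f_q,f_q\rangle_P>\varepsilon$. This contradicts $\gamma(P)\le\varepsilon-\eta$.

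Every $P\ne\mathrm{id}$ therefore has $\gamma(P)-\gamma>\varepsilon-4\eta=(1-o(1))/\ell$, and (2) finishes the proof. $\square$

In this system the identity is the only exact permutation, since all exact permutations have threshold $F_*$. Propositions 4 and 7 together prove (1).

**Effect of the number of relation types.** Let $n\to\infty$, with $M$ depending on $n$. Then $W(n,M)$ is of order $n$ exactly when $\log^*n-\log^*M$ is bounded above.

Necessity follows from Proposition 4. For sufficiency, choose $M'$ so that $\log^*n-\log^*M'$ is a sufficiently large constant; then $M'<\ln M$. Proposition 7 gives a system with $M'$ relation types and a window of order $n$. Repeat each relation $\lfloor M/M'\rfloor$ times, and leave the remaining relations empty. Every similarity changes by at most $M'/M=o(1)$, so every threshold changes by $o(n)$.

## 4 Conclusions

We have determined how far the ratio $\chi/\beta$ can separate exact matches from wrong permutations, for isomorphous systems without external similarity and with the edge similarity of Section 1. With a fixed number of relation types, the largest separation is $(\frac12+o(1))\,n/\log^*n$.

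The window never starts below $(n-3)/2$. So the ratio of its endpoints is at most $1+(1+o(1))/\log^*n$, and no fixed relative tolerance in $\chi/\beta$ can be maintained as the systems grow. Because $\log^*n$ grows so slowly, this is a statement about the structure of the energy, and it gives no numerical guidance at practical sizes.

Both proofs rest on the same count. A partition with $k$ cells can single out exponentially many concepts, and their views define a partition with doubly exponentially many cells. There is room for about $\frac12\log^*n$ such rounds. A wrong permutation can spread a threshold increase of about $n/4$ evenly over these rounds, and on the systems of Section 3 it can do no better.

The window concerns permutation matrices only. Other matrices may be convergence points for the same parameters, so a ratio inside the window does not by itself give global convergence. We have not estimated the catchment area of the exact match, or the widest window when external similarity is supplied for some of the concepts.

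## References

[1] The ABSURDIST algorithm for matching concept systems as a converging optimization method. Report, April 26, 2004.

[2] Ying Feng, Robert L. Goldstone, and Vladimir Menkov. ABSURDIST II: A graph matching algorithm and its application to conceptual system translation. In *FLAIRS '04*, 2004.

[3] Jacob Fox and László Miklós Lovász. A tight lower bound for Szemerédi's regularity lemma. *Combinatorica*, 37:911–951, 2017.

[4] Oded Goldreich and Avi Wigderson. Robustly self-ordered graphs: constructions and applications to property testing. arXiv:2112.00673, 2021.

[5] Robert L. Goldstone and Brian J. Rogosky. Using relations within conceptual systems to translate across conceptual systems. *Cognition*, 84:295–320, 2002.

[6] W. T. Gowers. Lower bounds of tower type for Szemerédi's uniformity lemma. *Geometric and Functional Analysis*, 7:322–337, 1997.

[7] Vince Lyzinski, Donniell E. Fishkind, Marcelo Fiori, Joshua T. Vogelstein, Carey E. Priebe, and Guillermo Sapiro. Graph matching: relax at your own risk. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 38:60–73, 2016.

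[8] Satoshi Matsuda. "Optimal" Hopfield network for combinatorial optimization with linear cost function. *IEEE Transactions on Neural Networks*, 9:1319–1330, 1998.

[9] Colin McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

[10] Endre Szemerédi. Regular partitions of graphs. In *Problèmes combinatoires et théorie des graphes*, pages 399–401. CNRS, 1978.

[11] William J. Wolfe et al. Inhibitory grids and the assignment problem. *IEEE Transactions on Neural Networks*, 4:319–331, 1993.
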